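# On the Cost of Representation-Independent Training of Wide 2-Layer ReLU-Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A training rule is representation independent if the network function it produces depends only on the network function it starts from. We prove a lower bound for such rules on two-layer ReLU networks with one output, no skip connection, width $m$ and input dimension $2\le d\le m^{1/4}$. Consider a rule with sufficiently small, inverse polynomial steps. With high probability at He initialization, it needs a Lipschitz constant of at least $2^{m/d}/\mathrm{poly}(m)$ to move the weights by an inverse polynomial amount, apart from biases, rescalings and one linear change of the input. This bound is attained up to polynomial factors. It extends to arbitrarily long runs with small steps, as long as the neurons stay separated and of moderate size. The cause is a degenerate symmetry that almost no network has exactly, but a typical wide network has approximately.

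## 1 Introduction

Let
$$f_W(x)=\sum_{j=1}^m v_j\,(n_j(x))_+ +c,\qquad n_j(x)=w_j\cdot x+b_j,\qquad x\in\mathbb R^d,$$
be a two-layer ReLU network with weights $W$. We write $|\cdot|$ for the Euclidean norm and $\|g\|$ for the maximum of $|g|$ on the unit ball $B\subset\mathbb R^d$. Since different weights can implement the same function, one may ask for training that does not depend on this choice.

**Definition 1.** *A training algorithm is a sequence of maps $\Phi_0=\mathrm{id},\Phi_1,\dots,\Phi_T$ on the weights of width $m$. It is **representation independent** if $f_W=f_{W'}$ implies $f_{\Phi_t(W)}=f_{\Phi_t(W')}$ for all $t$. It has **sensitivity** $L\ge1$ if*
$$\|f_{\Phi_t(W)}-f_{\Phi_t(W')}\|\le L\,|W-W'|\qquad\text{for all $t$ and all } |W|,|W'|\le m .$$

The data, the loss and any random seed count as part of the algorithm. The maps need not be iterates of one map, and they need not be efficiently computable.

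Such an algorithm has to respect the permutations $\pi$ and the positive rescalings $\rho_\lambda$ of neurons. Petzka, Trimmel and Sminchisescu [12] describe a third transformation, $\psi_-^J$, which reverses the neurons in a set $J$. Put $u_j=v_jw_j$ and $u_J=\sum_{j\in J}u_j$. The **flip** $W^J$ is obtained by replacing $n_j$ with $-n_j$ for $j\in J$ and adding $\sum_{j\in J}v_jb_j$ to $c$. Since $(t)_+-(-t)_+=t$,
$$f_W(x)-f_{W^J}(x)=u_J\cdot x. \tag{1}$$
So a flip preserves the function only in the degenerate case $u_J=0$.

The authors of [12] name the update rule of an optimizer as something that ought to be independent of the representation. They expect degenerate transformations to matter little, but leave open the effect of approximate degeneracy. Can training be made independent of all the symmetries in their classification?

We show that for wide networks and small steps the cost is exponential. Progress is measured by the **displacement**
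$$\Delta(W,W')=\min_{A\in\mathbb R^{d\times d}}\ \max_j\,|u_j(W')-A\,u_j(W)| .$$
It ignores biases, rescalings and linear substitutions of the input. It does register, for example, a generic change of the output layer alone.

Let $2\le d\le m^{1/4}$. We prove that with high probability at He initialization, every representation-independent update with steps of size at most $m^{-5}$ satisfies
$$\Delta\le L\,m^{19}\,2^{-m/d}$$
(Corollary 1). Theorem 2 gives a similar bound for runs of any length that have small steps and keep a margin from degeneracy. Both follow from Theorem 1, which assumes neither exact independence nor regularity in the initial weights. It says that if such a run displaces the weights, then it cannot be followed closely from a constant fraction of certain other typical initializations with almost the same function. Section 4 shows that the exponent $m/d$ is optimal and that the motions ignored by $\Delta$ are really possible.

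## 2 Symmetries and invariant training

The following is a special case of Theorem 1 in [12].

**Theorem [12].** Suppose that in each of $W$ and $W'$ all $u_j$ are non-zero and the hyperplanes $H_j=\{n_j=0\}$ are pairwise different. If $f_W=f_{W'}$ on $\mathbb R^d$, then $W'$ arises by transformations $\pi$ and $\rho_\lambda$ from a flip $W^J$ with $u_J=0$.

Ramakrishnan [13] extends the classification to several outputs. Gegenfurtner, Grillo and Montúfar [7] treat generic three-layer bottleneck networks, and Grillo and Montúfar [8] find open sets of identifiable weights in deep networks. These results concern exact equality of functions. For almost every two-layer network, they leave only $\pi$ and $\rho_\lambda$. Berner, Elbrächter and Grohs [5] study approximate equality. They prove inverse stability under hypotheses that exclude opposite neurons, and one of their counterexamples is an approximate flip of three neurons.

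Among training methods, Path-SGD [10] respects $\pi$ and $\rho_\lambda$, and the natural gradient [1] is invariant under smooth changes of coordinates. The closest negative results we know are due to van Oostrum, Müller and Ay [11]. They observe that the natural gradient can depend on the branch at a self-intersection of a model. They also show that no non-trivial rule is consistent across *all* parameterizations of a model. Our bound concerns the single standard parameterization. It is quantitative, holds at typical weights, and is not tied to a particular algorithm.

The scale $2^{-m/d}$ is familiar from random subset sums and vector balancing [4, 6, 9, 14], and we do not claim the existence of small sums $u_J$ as a contribution. One small sum restricts training very little. What we need is that the small sums together restrict *every* direction that $\Delta$ measures (Lemma 4). The proof uses Fourier inversion with a second moment bound, as in [6], and an exponential change of measure, as in [3].

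## 3 A lower bound for two-layer ReLU networks

Throughout, $2\le d\le m^{1/4}$. **He initialization** means independent $w_j\sim N(0,\frac2dI)$ and $v_j\sim N(0,\frac2m)$, with all biases zero. "With high probability" means with probability tending to $1$ as $m\to\infty$, uniformly in $d$. We write $U$ for the $d\times m$ matrix with columns $u_j$, and $\hat n_j=n_j/|w_j|$ for the signed distance to $H_j$.

We start with a quantitative form of the hypothesis in the theorem above.

**Definition 2.** *Let $0<\mu\le1$.*

*(i) $W$ has **margin** $\mu$ if, for every $j$, we have $\mu\le|u_j|\le1/\mu$ and there is a point $x_j\in H_j$ such that the closed ball $B(x_j,\mu)$ lies in $B$ and meets no $H_k$ with $k\neq j$.*

*(ii) A run $W_0,\dots,W_T$ of weights of width $m$ is **$\mu$-gradual** if no $w_j$ ever vanishes and each $\hat n_j$ changes by at most $\mu/4$ in the norm $\|\cdot\|$ per step.*

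*(iii) A run is **$\mu$-regular** if it is $\mu$-gradual and every $W_t$ has margin $\mu$.*

The length $T$ is unrestricted. Hence a continuous path along which no $w_j$ vanishes becomes gradual when sampled finely enough.

The first two lemmas are deterministic. A network close to $W$ in function is close to a flip of $W$, and the flipped set cannot change along a run. All four lemmas and Theorem 1 are proved in the appendix.

**Lemma 1.** *Let $W$ have margin $\mu$, and let $W'$ be any weights of the same width with $\|f_W-f_{W'}\|\le\delta$, where $0<\delta\le\mu^3/(200m)$. Then all $w'_j\neq0$, and after a permutation of the neurons of $W'$ there are signs $s_j$ with*
$$\|\hat n'_j-s_j\hat n_j\|\le\mu/4,\qquad \|v'_jn'_j-s_jv_jn_j\|\le16\,\delta/\mu .$$
*The set $J=\{j: s_j=-1\}$ satisfies $|u_J(W)|\le17\,m\delta/\mu$.*

**Lemma 2.** *Let $(W_t)$ be $\mu$-regular and let $(W'_t)$ be $\mu$-gradual with $W'_0=W_0^J$. Suppose that $\|f_{W_t}-f_{W'_t}\|\le\delta$ for all $t$, where $0<\delta\le\mu^3/(200m)$. Then $|u_J(W_t)|\le17\,m\delta/\mu$ for all $t$.*

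Near the initialization, the conditions of Definition 2 hold automatically.

**Lemma 3.** *With high probability, a He initialization $W$ has the following properties.*

*(i) $2m^{-2}\le|v_j|\le1$ and $m^{-1}\le|w_j|\le\log m$ for all $j$, and $UU^\top=\frac4d(I+o(1))$ in operator norm.*

*(ii) All weights that differ from $W$ by at most $m^{-5}$ in each entry have margin $m^{-3}$, and their $u_j$ differ from those of $W$ by at most $m^{-4}$. Every run that stays this close to one flip of $W$ is $m^{-3}$-gradual.*

*(iii) $|u_J|\ge m^{-3}2^{-m/d}$ for all $J\ne\emptyset$.*

We now work slightly above the scale in (iii), at
$$\varepsilon=m^{10}\,2^{-m/d}.$$
The next lemma is the main step. Its uniformity in $z$ is essential, because an algorithm chooses its direction after seeing the weights.

**Lemma 4.** *Let $Q\subset\mathbb R^d$ be a cube of diameter $\varepsilon$ with $0\in Q$. Let $W$ be a He initialization and $\mathcal S=\{J: u_J\in Q\}$. With high probability, uniformly in $Q$, the following holds. For every $z\in\mathbb R^m$ with $Uz=0$, at least a quarter of the sets $J\in\mathcal S$ satisfy*
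$$\Big|\sum_{j\in J}z_j\Big|\ge\frac{|z|}{10}.$$

Cut $\mathbb R^d$ into half-open cubes of diameter $\varepsilon$, using a grid whose offset is uniformly random and independent of $W$. We call $W^J$ a **twin** of $W$ if the vectors $\frac12\sum_ju_j(W)$ and $\frac12\sum_ju_j(W^J)$ lie in the same cube. These vectors differ by $u_J$, so (1) gives
$$|f_W(x)-f_{W^J}(x)|\le\varepsilon|x|\qquad\text{for all }x\in\mathbb R^d .$$
Being twins is an equivalence relation on the $2^m$ flips of $W$, and flips preserve the He distribution. Therefore *a uniformly chosen twin of a He initialization is again a He initialization*.

**Theorem 1.** *Let $2\le d\le m^{1/4}$. With high probability over a He initialization $W$ and the grid, the following holds for every $\mu\in(0,1]$ and every $\mu$-regular run $W=W_0,\dots,W_T$. Put*
$$\delta=\frac{\mu}{200\,m}\min\{\Delta(W_0,W_T),\ \mu^2\}.$$
*If $\delta\ge\varepsilon$, then for at least a quarter of the twins $W'$ of $W$, every $\mu$-gradual run $W'=W'_0,\dots,W'_T$ satisfies*
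$$\max_t\|f_{W_t}-f_{W'_t}\|>\delta .$$

The run from the twin may be chosen with full knowledge of the first run. If $\mu$ and $\Delta$ are inverse polynomial, an exponentially small difference of functions nevertheless grows to inverse polynomial size. Both starting points are typical, so changing an algorithm on a set of measure zero does not remove this instability.

We now pass to exact independence. Let $\Phi$ be representation independent with sensitivity $L$, and let $W^J$ be a twin with $J\ne\emptyset$. Pick $k\in J$ and obtain $\tilde W$ from $W$ by replacing $w_k$ with $w_k-u_J/v_k$. Then $u_J(\tilde W)=0$, so $f_{\tilde W}=f_{\tilde W^J}$. By Lemma 3(i),
$$|W-\tilde W|=|W^J-\tilde W^J|\le m^2\varepsilon,$$
and all four weight vectors have norm at most $m$. Hence
$$\|f_{\Phi_t(W)}-f_{\Phi_t(W^J)}\|\le2Lm^2\varepsilon$$
for every $t$ and every twin, the case $J=\emptyset$ being trivial. When Theorem 1 applies to these runs, it forces $\delta\le2Lm^2\varepsilon$. This proves the following result.

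**Theorem 2.** *Let $2\le d\le m^{1/4}$. With high probability over a He initialization $W$, the following holds for every $\mu\in(0,1]$ and every representation-independent algorithm with sensitivity $L$. If its run from $W$ is $\mu$-regular and its runs from the flips of $W$ are $\mu$-gradual, then*
$$\min\{\Delta(W,\Phi_T(W)),\ \mu^2\}\le\frac{L\,m^{14}}{\mu}\,2^{-m/d}.$$

The bound does not depend on $T$, and it is informative even for exponentially small margins. For $\mu=2^{-m/(5d)}$ and $L\le2^{m/(5d)}$, it gives $\Delta\le m^{14}2^{-3m/(5d)}$. For a single small update, no assumption on the run is needed.

**Corollary 1.** *Let $2\le d\le m^{1/4}$. With high probability over a He initialization $W$, the following holds. Let $\Phi_1$ be any representation-independent update with sensitivity $L$ that, on weights of norm at most $m$, changes each entry by at most $m^{-5}$. Then*
$$\Delta(W,\Phi_1(W))\le L\,m^{19}\,2^{-m/d}.$$

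*Proof.* By Lemma 3(ii), Theorem 2 applies with $\mu=m^{-3}$, and $\Delta\le m^{-4}$. Thus $\Delta\le m^2\min\{\Delta,m^{-6}\}\le Lm^{19}2^{-m/d}$. $\square$

## 4 Sharpness

The scale $\varepsilon$ is optimal up to polynomial factors. Let $W$ be as in Lemma 3, and let $W'$ be any network of width $m$ with $\|f_W-f_{W'}\|\le m^{-8}2^{-m/d}$. Lemma 3(iii) then forces $J=\emptyset$ in Lemma 1. So at this accuracy only $\pi$, $\rho_\lambda$ and small perturbations remain. The bound on the sensitivity is optimal as well.

**Example 1.** *Let $W\mapsto W+X(W)$ be an update that commutes with $\pi$ and $\rho_\lambda$. Assume that $X$ and its Lipschitz constant are polynomially bounded on $\{|W|\le m\}$. Put*
$$\Gamma(W)=\min\Big\{\min_{J\ne\emptyset}|u_J|,\ \min_{j\ne k}|u_j\wedge u_k|\Big\},\qquad \Phi_1(W)=W+\min\{1,\,m^32^{m/d}\,\Gamma(W)\}\,X(W).$$
*Then $\Phi_1$ is representation independent and has sensitivity $2^{m/d}\mathrm{poly}(m)$. With high probability it agrees with the original update at He initialization.*

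To see this, suppose $f_W=f_{W'}$. If $\Gamma(W)=\Gamma(W')=0$, neither network moves. Otherwise, say $\Gamma(W)>0$. Then the function bends along $m$ different hyperplanes, so $W'$ has one neuron with $u'_j\neq0$ on each of them. By the theorem of [12] and $\Gamma(W)>0$, the two networks differ only by $\pi$ and $\rho_\lambda$, and these commute with $\Phi_1$.

The bound on the sensitivity holds because $\Gamma$ has a polynomial Lipschitz constant on $\{|W|\le m\}$. At initialization, margin $m^{-3}$ and zero biases give $\sin\angle(w_j,w_k)\ge m^{-3}$, hence $|u_j\wedge u_k|\ge m^{-9}$. With Lemma 3(iii), the cutoff therefore equals $1$.

For a concrete case, take $v_j\mapsto v_j+m^{-6}|v_j|$, which obeys the step bound of Corollary 1. Let $s_j$ be the sign of $v_j$. As in Lemma 3(i), the sum of $u_ju_j^\top$ over the neurons of either sign is $\frac2d(I+o(1))$ with high probability. Hence, for every $A$,
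$$\sum_j|s_ju_j-Au_j|^2\ge\tfrac1d\big(\|I-A\|_F^2+\|I+A\|_F^2\big)\ge2 .$$
So $\Delta\ge m^{-7}$, and Corollary 1 is attained up to a polynomial factor.

The next example shows that the motions ignored by $\Delta$ are cheap. It also shows that the obstruction disappears if the bias $c$ is replaced by a trainable affine function $N(x)$, which is the linear neuron of [12].

**Example 2.** *The update $w_j\mapsto Aw_j$ turns $f(x)$ into $f(A^\top x)$, so it is representation independent. Now let $\beta$ be a Lipschitz map from $\mathbb R^d$ to affine functions, with $\beta(sw)=s\beta(w)$ for all real $s$. Then the update*
$$n_j\mapsto n_j+\beta(w_j),\qquad N\mapsto N-\tfrac12\sum_jv_j\beta(w_j)$$
*is representation independent. If the values of $\beta$ are constant functions, it changes only biases and needs no linear neuron.*

Indeed, the update adds $\frac12\sum_jv_j\big(|n_j+\beta(w_j)|-|n_j|\big)$ to the function. The $j$-th term vanishes if $w_j=0$, and otherwise it is $v_j|w_j|$ times a function determined by $H_j$. The sum of $v_j|w_j|$ over the neurons on one hyperplane is the jump of the normal derivative there, which is determined by $f_W$.

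The sensitivity is polynomial in $m$ and in the Lipschitz constant of $\beta$. At a given initialization as in Lemma 3, arbitrary changes $\beta_j$ with $\|\beta_j\|\le 1$ are realized, with a polynomial Lipschitz constant, by
$$\beta(w)=\sum_j\frac{w\cdot w_j}{|w_j|^2}\,\big(1-m^3\sin\angle(w,w_j)\big)_+\,\beta_j,\qquad\beta(0)=0 .$$

Finally, neither the small steps nor the margin can be dropped from Theorem 2.

**Example 3.** *Fix any weights $W^*$ with margin $\mu$. Jumping to $W^*$ is representation independent and has polynomial sensitivity, but it is not gradual. One can instead set the output layer to zero, slowly turn the $\hat n_j$ into those of $W^*$, and then install $W^*$. This produces the functions $f_W,0,\dots,0,f_{W^*}$ by a gradual run, which has no margin.*

## 5 Conclusion

Invariance under permutations and rescalings is inexpensive. For networks with $2\le d\le m^{1/4}$ at He initialization, also respecting the degenerate flips costs a factor $2^{m/d}$ in sensitivity, up to polynomial factors, for any small update that appreciably displaces the weights. A linear neuron removes this cost. Our bounds are asymptotic, and we have not optimized the polynomial factors. We do not know whether they extend to all $d=o(m/\log m)$.

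## A Proof of Lemma 1

*Proof.* The margin gives $|\hat n_k(x_j)|>\mu$ for $k\ne j$, and we always have $\|\hat n_j\|\ge1$. Therefore
$$\text{the $2m$ functions $\pm\hat n_j$ have pairwise distances greater than }\mu. \tag{2}$$

**Matching the hyperplanes.** Fix $j$. Let $e=\nabla\hat n_j$, $r=5\delta/\mu\le\mu/2$ and $D=H_j\cap B(x_j,\mu/2)$. For $x\in D$,
$$|f_W(x+re)-2f_W(x)+f_W(x-re)|=|u_j|\,r\ge5\delta .$$
The same second difference of $f_{W'}$ differs from that of $f_W$ by at most $4\delta$, so it is non-zero. Hence some $n'_k$ changes sign between $x-re$ and $x+re$. For this $k$ we have $w'_k\ne0$ and $|\hat n'_k(x)|\le r$.

Thus $D$ is covered by at most $m$ slabs $\{|\hat n'_k|\le r\}$, of which we keep those that meet $D$. Inside $H_j$, such a slab has width $2r/|t_k|$, where $t_k$ is the component of $\nabla\hat n'_k$ parallel to $H_j$. The width is infinite if $t_k=0$.

By Bang's theorem [2], the widths of finitely many slabs covering a Euclidean ball add up to at least its diameter. So one of our slabs has $|t_k|\le2rm/\mu$. For a suitable sign $s_j$, this gives
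$$|\nabla\hat n'_k-s_je|\le\sqrt2\,|t_k|\le3rm/\mu.$$
At some point of $D$ we also have $|\hat n'_k-s_j\hat n_j|\le r$. It follows that
$$\|\hat n'_k-s_j\hat n_j\|\le r+6rm/\mu\le35\,m\delta/\mu^2\le\mu/4 .$$
By (2), different $j$ give different $k$. Both networks have width $m$, so we can renumber to make $k=j$.

**Matching the weights.** On $B(x_j,3\mu/4)$, no $n_k$ or $n'_k$ with $k\ne j$ vanishes. Hence on this ball
$$f_W-f_{W'}=v_j(n_j)_+-v'_j(s_jn'_j)_++\ell$$
with $\ell$ affine. On the balls $B^\pm=B(x_j\pm\frac\mu2e,\frac\mu4)$ we have $\pm\hat n_j\ge\mu/4$, and so $\pm s_j\hat n'_j\ge0$. Therefore
$$|\ell|\le\delta\ \text{ on }B^-,\qquad |\ell+v_jn_j-s_jv'_jn'_j|\le\delta\ \text{ on }B^+.$$
An affine function bounded by $\delta$ on a ball of radius $\mu/4$ inside $B$ is bounded by $8\delta/\mu$ on $B$. This gives $\|v_jn_j-s_jv'_jn'_j\|\le16\delta/\mu$.

**The linear part.** At the center of $B^+$, both $n_j$ and $s_jn'_j$ are positive, and $|v_jn_j|\ge\mu^2/2>16\delta/\mu$. So $v_j$ and $v'_j$ have the same sign. Since $v(n)_+=\operatorname{sign}(v)(|v|n)_+$, we get
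$$\|v'_j(n'_j)_+-v_j(s_jn_j)_+\|\le16\delta/\mu.$$
Summing over $j$ shows that $f_{W'}-f_{W^J}$ is within $16m\delta/\mu$ of a constant on $B$. By (1), the function $u_J\cdot x$ is then within $17m\delta/\mu$ of a constant on $B$. Hence $|u_J|\le17m\delta/\mu$. $\square$

## B Proof of Lemma 2

*Proof.* Let $s_j=-1$ for $j\in J$ and $s_j=1$ otherwise. Suppose that at time $t$,
$$\|\hat n'_j-s_j\hat n_j\|\le3\mu/4\qquad\text{for all }j. \tag{3}$$
This holds at $t=0$. Lemma 1 matches neuron $j$ of $W'_t$ with an index $k$ and a sign $s$ such that $\|\hat n'_j-s\hat n_k\|\le\mu/4$. Then $\|s_j\hat n_j-s\hat n_k\|\le\mu$, and (2) forces $k=j$ and $s=s_j$.

So the set provided by Lemma 1 at time $t$ is $J$, which gives the bound on $u_J(W_t)$. Moreover, (3) holds at time $t$ with $\mu/4$ in place of $3\mu/4$. Both runs are gradual, so (3) holds at time $t+1$. $\square$

## C Proof of Lemma 3

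*Proof.* (i) We have $P(|v_j|<2m^{-2})=O(m^{-3/2})$. Using two coordinates of $w_j$, we get $P(|w_j|<m^{-1})=O(dm^{-2})$. Gaussian tails and a union bound now give the bounds on the weights. The matrix $\frac d4UU^\top$ has mean $I$, and each entry has variance $O(1/m)$. Its expected squared Frobenius distance from $I$ is therefore $O(d^2/m)=o(1)$.

(ii) Choose $x_j\in H_j$ with $|x_j|=\frac12$ as a function of $w_j$. For $k\ne j$,
$$P(|\hat n_k(x_j)|\le2m^{-3})=O(\sqrt d\,m^{-3}),$$
so with high probability this happens for no pair. By (i), $2m^{-3}\le|u_j|\le\log m$. Changing each entry by at most $m^{-5}$ changes $u_j$ by at most $m^{-4}$, and $\hat n_j$ by $O(\sqrt d\,m^{-4})=o(m^{-3})$. The projections of the $x_j$ onto the new hyperplanes then witness margin $m^{-3}$. The estimate for $\hat n_j$ also holds at every flip, which gives the claim about runs.

(iii) Condition on output weights with all $|v_j|\ge m^{-2}$. For $J\ne\emptyset$, the coordinates of $u_J$ are independent Gaussians of variance at least $2/(dm^4)$. Hence $P(|u_J|\le\eta)\le(\eta\,m^2\sqrt d)^d$. For $\eta=m^{-3}2^{-m/d}$, the sum over all non-empty $J$ is at most $(\sqrt d/m)^d=o(1)$. $\square$

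## D Proof of Lemma 4

*Proof.* We choose $J$ at random with independent coordinates. We then show that conditioning on $u_J\in Q$ hardly changes the first four moments of $\sum_{j\in J}z_j$ about its mean. All error terms are uniform in $d$, $Q$ and unit vectors $z$, and $m$ is large.

Multiply the $u_j$ and $Q$ by $\sqrt{md}/2$. We may then take $v_j\sim N(0,1)$ and $w_j\sim N(0,I)$. The cube now has diameter at most $1$ and volume $V\ge m^{10d}2^{-m}$. Put
$$\Lambda=\log m,\qquad r=\Lambda\sqrt{d/m},\qquad\gamma=d\Lambda^3/\sqrt m .$$
Since $d\le m^{1/4}$, we have $r=o(1)$ and $\gamma\sqrt d\,\Lambda=o(1)$.

**Step 1: A measure on subsets.** Write $w_j=\sqrt{1-m^{-4}}\,w_j^0+m^{-2}g_j$ with independent standard Gaussian vectors $w^0_j$ and $g_j$. Then
$$u_j=u_j^0+m^{-2}v_jg_j,\qquad u^0_j=\sqrt{1-m^{-4}}\,v_jw_j^0.$$
Let $\mathcal F$ be the $\sigma$-field generated by the $v_j$ and $w_j^0$. We use Gaussian estimates, the argument of Lemma 3(i), and Markov's inequality, respectively, to see that with high probability:

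- $m^{-2}\le|v_j|\le\Lambda$ and $|w_j|,|w_j^0|,|g_j|\le\sqrt d\,\Lambda$ for all $j$;
- both $UU^\top$ and $G=\sum_ju_j^0u_j^{0\top}$ equal $m(I+o(1))$;
- $|\sum_ju_j^0|\le\sqrt{md}\,\Lambda^{1/4}$.

We work on this event, on which $\sum_j|u_j-u^0_j|\le1$. Step 2 uses only the $\mathcal F$-measurable conditions. Define
$$\theta=-2G^{-1}\sum_ju_j^0,\qquad t_j=\theta\cdot u_j^0,\qquad p_j=\frac{e^{t_j}}{1+e^{t_j}},\qquad q_j=1-p_j .$$
Then $|\theta|\le r$ and $|t_j|\le\gamma$, and
$$\sum_j\big(\tfrac12+\tfrac14t_j\big)u_j^0=0,\qquad\sum_jt_j^2=-2\sum_jt_j\le5d\sqrt\Lambda . \tag{4}$$

Let $\nu$ be the law of a random set $J$ that contains each $j$ independently with probability $p_j$. The weight $\nu(J)$ is proportional to $\exp(\theta\cdot\sum_{j\in J}u_j^0)$. For $J\in\mathcal S$, the exponent has absolute value at most $2r$. Hence
$$\nu(\,\cdot\mid\mathcal S)\text{ is uniform on $\mathcal S$ up to factors }1+o(1). \tag{5}$$
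We have $p_j^2+q_j^2=\frac12(1+\tanh^2(t_j/2))$ and $1+e^{t_j}\ge2e^{t_j/2}$. With (4), these give
$$\max\Big\{\sum_J\nu(J)^2,\ \nu(\emptyset)\Big\}\le2^{-m}e^{\sum_jt_j^2/4}\le2^{-m}m^d . \tag{6}$$
Put $a_j(J)=1_{j\in J}-p_j$. For a unit vector $z$, put $X=\sum_jz_ja_j(J)$.

**Step 2: High frequencies.** Let $\varphi=1_Q/V$ and $\hat\varphi(\xi)=\int\varphi(y)e^{-i\xi\cdot y}dy$. Then $|\hat\varphi|\le1$ and $|\hat\varphi(\xi)-1|\le|\xi|$. With $K=[-m^5,m^5]^d$, split $\varphi=\varphi_0+h$, where
$$\varphi_0(y)=(2\pi)^{-d}\int_K\hat\varphi(\xi)e^{i\xi\cdot y}d\xi .$$
The function $h$ is real. Plancherel's theorem gives $\int h^2\le1/V$, and
$$\sup|h|\le1/V+m^{5d}\le2^{m+1}m^{-10d}.$$

Let $a(J)$ be $\mathcal F$-measurable with $|a|\le1$, and let $R=\sum_J\nu(J)a(J)h(u_J)$. We expand $E[R^2\mid\mathcal F]$ as a sum over pairs $J,J'$ and distinguish three cases.

If $J\ne J'$, some $j$ lies in only one of the two sets, say in $J$. Condition also on all $g_k$ with $k\ne j$. Then $u_{J'}$ is fixed, and $u_J=y+\sigma g_j$ with $y$ fixed and $|\sigma|\ge m^{-4}$. Since $\hat h$ vanishes on $K$,
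$$|E\,h(y+\sigma g_j)|\le(2\pi)^{-d}\int_{\mathbb R^d\setminus K}e^{-\sigma^2|\xi|^2/2}d\xi\le2d\,m^{4d}e^{-m^2/2}.$$
Multiplying by $\sup|h|$, we see that these pairs contribute at most $e^{-m^2/3}$ in total.

If $J=J'\ne\emptyset$, the conditional density of $u_J$ is at most $m^{4d}$. By (6), these pairs contribute at most $2^{-m}m^d\,m^{4d}/V\le m^{-5d}$.

The pair $J=J'=\emptyset$ contributes at most $4m^{-18d}$, again by (6).

Altogether, $E[R^2\mid\mathcal F]\le2m^{-5d}$. Apply this to all products $a=a_{j_1}\cdots a_{j_k}$ with $0\le k\le4$. There are at most $2m^4\le2m^{2d}$ index tuples. By Markov's inequality, the sum of the corresponding $R^2$ is at most $m^{-5d/2}$ with high probability. The coefficients $z_{j_1}\cdots z_{j_k}$ in the expansion of $X^k$ have squares summing to $1$. So Cauchy–Schwarz gives, for all unit $z$ at once,
$$|E_\nu[h(u_J)X^k]|\le m^{-5d/4}\qquad(0\le k\le4). \tag{7}$$

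**Step 3: Low frequencies.** From now on $Uz=0$. Let $M_j(\omega)=p_je^{q_j\omega}+q_je^{-p_j\omega}$ and $\bar u=\sum_jp_ju_j$. For complex $|\zeta|\le\frac12$,
$$E_\nu[\varphi_0(u_J)e^{\zeta X}]=(2\pi)^{-d}\int_K\hat\varphi(\xi)\,e^{i\xi\cdot\bar u}\prod_jM_j(\zeta z_j+iy_j)\,d\xi,\qquad y_j=\xi\cdot u_j . \tag{8}$$

*The region $|\xi|\le r$.* Here $|y_j|\le\gamma$, $|\xi\cdot u_j^0|\le\gamma$ and $\sum_jy_j^2\le2d\Lambda^2$. Since $p_j=\frac12+\frac14t_j+O(|t_j|^3)$, equation (4) gives
$$|\xi\cdot\bar u|\le r+O\Big(\gamma^2\sum_jt_j^2\Big)=o(1).$$
The zeros of $M_j$ have imaginary part at least $\pi$ in absolute value, and $p_j\in[\frac13,\frac23]$. So the functions $\log M_j$ are analytic and uniformly bounded on $|\omega|\le2$. They vanish at $0$, where their first three derivatives are
$$0,\qquad p_jq_j=\tfrac14+O(\gamma^2),\qquad p_jq_j(q_j-p_j)=O(\gamma).$$
For complex $|\omega|\le\frac12$ and real $|y|\le\gamma$, Taylor's theorem therefore gives
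$$\log M_j(\omega+iy)-\log M_j(\omega)-\log M_j(iy)=\tfrac i4\,\omega y+O(\gamma|\omega|^2+\gamma|\omega y|),$$
$$\log M_j(iy)=-\tfrac18y^2+O(\gamma^2y^2).$$
Take $\omega=\zeta z_j$ and $y=y_j$, and sum over $j$. The mixed term vanishes, because $\sum_jz_jy_j=\xi\cdot Uz=0$. The errors add up to $O(\gamma+\gamma\sqrt d\Lambda+\gamma^2d\Lambda^2)=o(1)$. Also $\prod_jM_j(\zeta z_j)=E_\nu e^{\zeta X}=O(1)$. So this region contributes $Z\,(E_\nu e^{\zeta X}+o(1))$ to (8), where
$$Z=(2\pi)^{-d}\int_{|\xi|\le r}\exp\Big(-\tfrac18\sum_jy_j^2\Big)d\xi\ \ge\ (\pi\sqrt m)^{-d}e^{-d/4}\ \ge\ m^{-d}.$$
The lower bound comes from integrating over $[-m^{-1/2},m^{-1/2}]^d$.

*The region $|\xi|>r$.* Write $\omega=\omega_1+i\omega_2$ with $|\omega|\le\frac12$. For real $y$,
$$|M_j(\omega+iy)|^2=M_j(\omega_1)^2\Big(1-4\tilde p(1-\tilde p)\sin^2\tfrac{\omega_2+y}2\Big),\qquad \tilde p=\frac{p_je^{q_j\omega_1}}{M_j(\omega_1)} .$$
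Here $\tilde p$ is bounded away from $0$ and $1$. Moreover $\log M_j(\omega_1)=O(\omega_1^2)$ and $\sin^2\frac{\omega_2+y}2\ge\frac12\sin^2\frac y2-\frac14\omega_2^2$. Hence there are absolute constants $C,c_1>0$ with
$$|M_j(\omega+iy)|\le\exp\big(C|\omega|^2-c_1\sin^2\tfrac y2\big).$$
This region therefore contributes at most a constant times
$$Y=\int_{\xi\in K,\ |\xi|>r}\exp\Big(-c_1\sum_j\sin^2\tfrac{\xi\cdot u_j}2\Big)d\xi ,$$
which depends on neither $z$ nor $\zeta$.

We take the unconditional expectation of $Y$. The $u_j$ are independent, and $E\cos(\xi\cdot u_j)=(1+|\xi|^2)^{-1/2}$. For $|\xi|>r$ this gives $E\sin^2\frac{\xi\cdot u_j}2\ge r^2/8$. Since $e^{-c_1s}\le1-(1-e^{-c_1})s$ on $[0,1]$, there is an absolute $c_2>0$ with
$$EY\le(2m^5)^de^{-c_2mr^2}=(2m^5)^de^{-c_2d\Lambda^2}\le m^{-3d}.$$
So $Y\le m^{-2d}=o(Z)$ with high probability.

**Step 4: Moments.** We have shown that (8) equals $Z(E_\nu e^{\zeta X}+o(1))$, uniformly on $|\zeta|\le\frac12$. By Cauchy's estimates, the same holds for the first four derivatives at $\zeta=0$. Adding (7) gives
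$$E_\nu[\varphi(u_J)X^k]=Z\,(E_\nu X^k+o(1))\qquad(0\le k\le4).$$
Dividing by the case $k=0$ yields $E_\nu[X^k\mid\mathcal S]=E_\nu X^k+o(1)$. Under $\nu$, independence gives
$$EX=0,\qquad EX^2=\tfrac14+o(1),\qquad EX^3=o(1),\qquad EX^4\le\tfrac3{16}+o(1).$$
Now $z_J:=\sum_{j\in J}z_j$ equals $X+\tau$, where $\tau=\sum_jp_jz_j$. Uniformly in $\tau$,
$$E_\nu[z_J^2\mid\mathcal S]=(1+o(1))\big(\tfrac14+\tau^2\big),\qquad E_\nu[z_J^4\mid\mathcal S]\le(3+o(1))\big(\tfrac14+\tau^2\big)^2 .$$
By the Paley–Zygmund inequality, $z_J^2$ exceeds one twentieth of its conditional mean with conditional probability at least $0.95^2/3-o(1)\ge0.3-o(1)$. In that case $|z_J|\ge1/10$. By (5), this holds for at least a quarter of the sets in $\mathcal S$. $\square$

## E Proof of Theorem 1

*Proof.* Let $C$ be the grid cube containing $\frac12\sum_ju_j$, and put $Q=\frac12\sum_ju_j-C$. Then $W^J$ is a twin exactly when $u_J\in Q$. The cube $Q$ contains $0$. It is independent of $W$, because the offset of the grid is uniform. So with high probability the conclusions of Lemmas 3 and 4 hold, where $\mathcal S$ indexes the twins. Fix such an outcome and a run as in the theorem, and write $\Delta=\Delta(W_0,W_T)$. Since $\delta\ge\varepsilon$, we have $\Delta>0$.

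Let $U_T$ have the columns $u_j(W_T)$, and put $A=U_TU^\top(UU^\top)^{-1}$. The margin bounds the operator norm of $U_T$ by $\sqrt m/\mu$. With Lemma 3(i), the operator norm of $A$ is at most $\sqrt{md}/\mu$.

By the definition of $\Delta$, some column of $U_T-AU$ has length at least $\Delta$. Let $e$ be its unit direction, and set
$$z=(U_T-AU)^\top e .$$
Then $|z|\ge\Delta$. Also $Uz=0$, because $(U_T-AU)U^\top=0$.

Suppose that some $\mu$-gradual run from a twin $W^J$ satisfies $\|f_{W_t}-f_{W'_t}\|\le\delta$ for all $t$. Since $\delta\le\mu^3/(200m)$, Lemma 2 applies. Using $|u_J(W)|\le\varepsilon\le\delta$, we obtain
$$\Big|\sum_{j\in J}z_j\Big|\le|u_J(W_T)|+|A\,u_J(W)|\le\frac{17m\delta}\mu+\frac{\sqrt{md}\,\delta}\mu\le\frac{18m\delta}\mu\le\frac{9}{100}\,\Delta<\frac{|z|}{10}.$$
By Lemma 4, this inequality fails for at least a quarter of the twins. From these twins no such run exists. $\square$
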